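\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the necessity of Bregman's boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a compact convex semialgebraic set $C$ and a strongly convex, H\"older continuous kernel $h$ on $C$. We show that the Bregman proximal point method, mirror-prox and optimistic mirror descent converge for all Lipschitz monotone problems on the powers of $C$ exactly when $h$ satisfies Bregman's boundary condition, that is, when $C$ is a polytope. For any other $C$, one bilinear game with a unique equilibrium defeats every such kernel, from open sets of starting points arbitrarily close to the equilibrium. The same construction applies to density matrices: optimistic matrix multiplicative weights can fail to converge in a quantum zero-sum game with a unique equilibrium.
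\end{abstract}

\section{Introduction}

Let $X$ be a nonempty compact convex subset of a Euclidean space. We call $h\colon X\to\RR$ a \emph{kernel} if
\begin{itemize}
\item $h$ is $1$-strongly convex on $X$,
\item $h$ is H\"older continuous on $X$, with some exponent $\gamma\in(0,1)$.
\end{itemize}
Examples are the Shannon and von Neumann entropies, the function $-\sqrt{1-\|x\|^2}$ on the unit ball and, up to scaling, every continuous semialgebraic strongly convex function. The conjugate $h^*(\theta)=\max_{x\in X}\ip{\theta}{x}-h(x)$ has a $1$-Lipschitz gradient. For $y\in X$ we set
\begin{align*}
D(y,\theta)=h(y)+h^*(\theta)-\ip{\theta}{y}\ \geq\ \tfrac12\|y-\nabla h^*(\theta)\|^2 .
\end{align*}
When $h$ is Legendre, this is the Bregman divergence $D_h(y,x)$ at $x=\nabla h^*(\theta)$.

Let $F$ be monotone and $L$-Lipschitz on $X$. The problem under study is to
\begin{align}
\text{find } y\in X \text{ such that } \ip{F(y)}{x-y}\geq0 \text{ for all } x\in X. \label{eq:VI}
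\end{align}
It always has a solution. We call it \emph{bilinear} if $F$ is affine with a skew-symmetric linear part, as is the case for bilinear zero-sum games.

\subsection{Algorithmic examples}

Given $\theta_0$ and a step size $\eta>0$ with $\eta L\leq 1/4$, set $x_0=\nabla h^*(\theta_0)$ and, for $k\geq1$,
\begin{align}
x_k=\nabla h^*\big(\theta_{k-1}-\eta F(\tilde x_k)\big),\qquad \theta_k=\theta_{k-1}-\eta F(x_k). \label{eq:algo}
\end{align}
A \emph{run} is a sequence produced by \eqref{eq:algo} with one of the following choices of $\tilde x_k$.

\paragraph{Bregman proximal point:} $\tilde x_k=x_k$, see \cite{eckstein}. The implicit equation has a unique solution by the contraction principle.

\paragraph{Mirror-prox:} $\tilde x_k=\nabla h^*(\theta_{k-1})$, see \cite{nemirovski}.

\paragraph{Optimistic mirror descent:} $\tilde x_k=x_{k-1}$, see \cite{popov,rakhlin}. With the von Neumann entropy on the set $\mathcal S_d$ of $d\times d$ density matrices, this is the optimistic matrix multiplicative weights update of \cite{vasconcelos}.

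\medskip
For Legendre kernels these are the usual interior methods. For other kernels they are the dual averaging (lazy) versions.

\subsection{Sequential convergence analysis}

Convergence proofs in this area rest on a condition introduced by Bregman \cite{bregman}, also known as reciprocity:
\begin{align}
\nabla h^*(\theta_k)\to y\quad\Rightarrow\quad D(y,\theta_k)\to0. \tag{B}\label{eq:B}
\end{align}
For the proximal method it is combined with paramonotonicity in \cite{burachik,solodov}, an assumption which excludes bilinear games. For games on simplices with the entropy, convergence of the optimistic method was proved in \cite{daskalakis} for bilinear payoffs with a unique equilibrium. Uniqueness was removed in \cite{hsieh} for an adaptive variant, and Orabona \cite{orabona} treated all smooth convex-concave payoffs.

Pauwels \cite{pauwels} showed that a continuous Legendre function on a convex body satisfies \eqref{eq:B} if and only if the body is a polytope. The existing arguments are thus confined to polytopes. This leaves open whether the algorithms themselves are, or whether a finer analysis or a better kernel would restore convergence on curved domains.

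The published negative results that we know of do not decide this. In \cite{bolte,liwei} the domain is a polytope and the kernel is designed to cause the failure. In \cite{cai} and \cite{su1} the game depends on the time horizon. On density matrices, linear convergence under uniqueness of the equilibrium is stated as a conjecture in \cite{su1}, and \cite{su2} gives a game with a unique equilibrium in which convergence holds but is only polynomial.

\subsection{Main results}

We ask whether \eqref{eq:B} is needed for convergence, and find that it is as soon as products of domains are allowed. A kernel $h$ on $C$ is extended to $C^N$ by summing over the factors.

\begin{theorem}\label{th:main}
Let $C$ be compact, convex and semialgebraic, and let $h$ be a kernel on $C$. The following are equivalent.
\begin{itemize}
\item[(i)] $C$ is a polytope.
\item[(ii)] $h$ satisfies \eqref{eq:B}.
\item[(iii)] For every $N$ and every Lipschitz monotone $F$ on $C^N$, every run converges to a solution.
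\item[(iv)] For every bilinear problem on $C^7$ with a unique solution $y$, there are a method, a step size and $E>0$ such that all runs with $D(y,\theta_0)\leq E$ converge.
\end{itemize}
\end{theorem}

The equivalence of (i) and (ii) is that of \cite{pauwels}. The main point is that the weak local property (iv) forces (i). We prove more: the bad problem does not depend on the kernel, and the kernel need not be separable. Call a compact convex set \emph{curved} if its support function is $C^3$ near some point at which its Hessian is nonzero. A compact convex semialgebraic set is either a polytope or curved (Lemma~\ref{lem:frames}).

\begin{theorem}\label{th:counter}
Let $X=C^7$ with $C$ curved, or $X=\mathcal S_d$ with $d\geq8$. There are $y\in X$ and a skew-symmetric $J$ such that $y$ is the only solution of \eqref{eq:VI} for $F(x)=J(x-y)$, and the following holds. For every kernel $h$ on $X$ and every $E>0$, there is a ball $\mathcal B$ of radius $1$, on which $D(y,\cdot)\leq2E$, such that every run with $\theta_0\in\mathcal B$ accumulates both at $y$ and at points which are not solutions.
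\end{theorem}

The same ball works for the three methods and for all $\eta\leq1/(4\|J\|)$. For a Legendre kernel it corresponds to an open set of primal starting points. In particular, the theorem of \cite{daskalakis} does not extend to density matrices with arbitrary interior initialization.

\begin{corollary}\label{cor:quantum}
There is a quantum zero-sum game with three qubits per player and a unique equilibrium, and a nonempty open set of full rank states, with the following property. If both players start from the same state in this set and use optimistic matrix multiplicative weights with any sufficiently small step size, the duality gap of the iterates does not tend to zero.
\end{corollary}

Section~\ref{sec:energy} contains an estimate used in both directions. Theorem~\ref{th:counter} is proved in Section~\ref{sec:curved}. Section~\ref{sec:polytopes} treats polytopes, by adapting an idea of \cite{orabona}, and completes the proof of Theorem~\ref{th:main}. The scope of the assumptions is discussed in Section~\ref{sec:extensions}.

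\section{An energy estimate}\label{sec:energy}

For a run, set $d_k=\|x_k-x_{k-1}\|$, $e_0=0$, $e_k=\eta(F(x_k)-F(\tilde x_k))$ and
\begin{align*}
E_k(y)=h(y)-h(x_k)+\ip{\theta_k}{x_k-y}.
\end{align*}
Then $x_k=\nabla h^*(\theta_k+e_k)$, and since $\nabla h^*$ is $1$-Lipschitz,
\begin{align}
E_k(y)\leq D(y,\theta_k)\leq E_k(y)+\tfrac12\|e_k\|^2. \label{eq:ED}
\end{align}
The first two items below are of a classical type, going back to \cite{popov}. The third one bounds the loss of energy by the symplectic area swept by the iterates.

\begin{lemma}\label{lem:energy}
Every run has the following properties.
\begin{itemize}
\item[(a)] If $y$ is a solution, then $D(y,\theta_k)+\frac19\sum_{i\leq k}d_i^2\leq D(y,\theta_0)$, $E_k(y)$ converges and $e_k\to0$.
\item[(b)] There are numbers $\beta_k\to0$ such that, for all $z\in X$ and $k\leq l$,
$$D(z,\theta_l)\leq D(z,\theta_k)-\eta\sum_{k<i\leq l}\ip{F(x_i)}{x_i-z}+\beta_k.$$
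\item[(c)] If $0\in X$ and $F=J$ is linear and skew-symmetric, then
$$E_k(0)\geq E_0(0)-\eta\sum_{i=1}^k\ip{Jx_i}{x_{i-1}}.$$
\end{itemize}
\end{lemma}

\begin{proof}
For the three methods $\|x_k-\tilde x_k\|\leq d_k+\|e_{k-1}\|$. Hence $\|e_k\|\leq(d_k+\|e_{k-1}\|)/4$, and the triangle inequality in $\ell^2$ gives
\begin{align}
\sum_{i\leq k}\|e_i\|^2\leq\frac19\sum_{i\leq k}d_i^2. \label{eq:e}
\end{align}
For any $z\in X$ we have
\begin{align*}
\Delta_k&:=E_k(z)-E_{k-1}(z)+\eta\ip{F(x_k)}{x_k-z}\\
&\phantom{:}=h(x_{k-1})-h(x_k)+\ip{\theta_{k-1}}{x_k-x_{k-1}}.
\end{align*}
Since $\theta_i+e_i\in\partial h(x_i)$, strong convexity at $x_k$ and at $x_{k-1}$ yields
\begin{align}
\eta\ip{F(x_k)}{x_k-x_{k-1}}-\|e_k\|d_k+\tfrac12d_k^2\ \leq\ \Delta_k\ \leq\ \|e_{k-1}\|d_k-\tfrac12d_k^2. \label{eq:Delta}
\end{align}
If $y$ is a solution, then $\ip{F(x_k)}{x_k-y}\geq0$. Summing the upper bound and using \eqref{eq:e} we get $E_k(y)\leq E_0(y)-\frac16\sum_{i\leq k}d_i^2$, and \eqref{eq:ED} gives the inequality in (a). So $(d_k)$ and $(e_k)$ are square summable. The sequence $E_k(y)$ is bounded below and its positive increments are summable, so it converges. The same upper bound gives (b) with $\beta_k=\sum_{i>k}(\|e_{i-1}\|d_i+\|e_i\|^2)$. For (c), sum the lower bound in \eqref{eq:Delta} and use \eqref{eq:e} and $\ip{Jx_i}{x_i}=0$.
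\end{proof}

\section{Curved domains}\label{sec:curved}

\subsection{Intuition: curvature hides energy}

Consider the unit disc with $h(x)=-\sqrt{1-\|x\|^2}$ and $y=(1,0)$, the example used in \cite{azizian,pauwels} to show that \eqref{eq:B} can fail. For $\theta=(m,p)$ with $m$ large and $p$ of order $\sqrt m$,
\begin{align*}
D(y,\theta)\approx\frac{p^2}{2m},\qquad \nabla h^*(\theta)-y\approx\Big(-\frac{p^2}{2m^2},\,\frac pm\Big).
\end{align*}
The divergence is the kinetic energy of a particle of mass $m$ and momentum $p$, while the distance to $y$ is its speed. A heavy particle carries energy although it hardly moves.

Mirror dynamics for a bilinear game is Hamiltonian in continuous time \cite{hofbauer,bailey}. We use three copies of $C$ to produce such particles, with masses that keep growing, and four more copies to produce elastic walls. During a bounce, part of the kinetic energy is stored in a wall. It then becomes visible, and $x_k$ is at distance of order one from $y$. The bounces get slower so quickly that the discretization dissipates very little energy in total. Finally, a weak coupling between the particles drives them along an outward spiral, so that they hit the walls again and again.

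\subsection{The construction}

Only the following features of the domain are used. We place $y$ at the origin.

\begin{definition}\label{def:frame}
Assume $0\in X$. A \emph{frame} on $X$ consists of linear forms $s_l,f_l$ ($l=1,2,3$) and $w_j$ ($j=0,1,2,3$) such that, for some constant $K$,
\begin{itemize}
\item[(F1)] $f_l\geq0$, $w_j\geq0$ and $\|x\|^2\leq K\big(\sum_lf_l(x)+\sum_jw_j(x)\big)$ on $X$;
\item[(F2)] $s_l^2\leq Kf_l$ and $s_l^2\leq2f_l+K|s_l|^3$ on $X$;
\item[(F3)] for each small $\sigma\in\RR^3$, some point of $X$ satisfies $s=\sigma$, $w=0$ and $2f_l\leq\sigma_l^2+K|\sigma|^3$ for all $l$;
\item[(F4)] for each $j$, some point of $X$ satisfies $w_j>0$, $f=0$ and $w_i=0$ for $i\neq j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frames}
A compact convex semialgebraic set which is not a polytope is curved. The sets $X$ of Theorem~\ref{th:counter} admit a frame, after a translation.
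\end{lemma}

\begin{proof}
Let $H$ be the support function of $C$. If $C$ is semialgebraic, $H$ is $C^3$ on a dense open set with finitely many connected components \cite{dries}. If its Hessian vanishes there, $\nabla H$ takes finitely many values $y_1,\dots,y_n\in C$. Then $H=\max_i\ip{\cdot}{y_i}$ on a dense set, hence everywhere, and $C$ is a polytope.

Let now $H$ be $C^3$ near $a$, and let $\xi$ satisfy $\ip{\nabla^2H(a)\xi}{\xi}=1$. Translate $C$ so that $\nabla H(a)=0$, and set $f=-\ip{a}{\cdot}\geq0$ and $s=\ip{\xi}{\cdot}$. For $x\in C$ and small $v$,
$$\ip vx-f(x)\leq H(a+v)=\tfrac12\ip{\nabla^2H(a)v}{v}+O(\|v\|^3).$$
Taking for $v$ a fixed small multiple of $x$ gives $\|x\|^2\leq Kf(x)$. Taking $v=s(x)\xi$ gives $s^2\leq2f+K|s|^3$ when $s$ is small, hence on all of $C$ after increasing $K$. At the point $\nabla H(a+t\xi)\in C$ we have $s=t+O(t^2)$ and $f=ts-H(a+t\xi)=t^2/2+O(|t|^3)$, and $s$ takes every small value. We obtain a frame on $C^7$ by letting $s_l,f_l$ be the forms $s,f$ on the first three factors, and $w_j$ the form $f$ on each of the last four.

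On $\mathcal S_d$, with indices $0,\dots,d-1$, let $y$ be the projector on the first basis vector. Set $s_l=\mathrm{Re}\,x_{0l}$, $f_l=x_{ll}/2$, $w_j=x_{4+j,4+j}$ for $j\leq2$, and $w_3=\sum_{i\geq7}x_{ii}$. These forms vanish at $y$. Properties (F1) and (F2) follow from $\|x-y\|^2\leq2(1-x_{00})$ and $|x_{0l}|^2\leq x_{00}x_{ll}$. For (F3), take the projector on the unit vector $(c,\sigma/c,0,\dots,0)$ with $c=1+O(|\sigma|^2)$. For (F4), take the projectors on the basis vectors.
\end{proof}

Fix a frame. On $\RR^3$, products and quotients are componentwise, and the product is written $\circ$. We use the inner product $a\cdot b=\frac13\sum_la_lb_l$ and its norm $|\cdot|$, so that $\one=(1,1,1)$ is a unit vector. We identify the plane $\one^\perp$ isometrically with $\CC$. For a small $\epsilon>0$, set
\begin{align*}
\delta=\epsilon^2,\qquad\kappa=1+\epsilon(1-\ii),\qquad\nu_j=\ii^j-\delta\one\quad(j=0,1,2,3).
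\end{align*}
Let $A$ be the linear map which fixes $\one$ and acts on $\one^\perp$ as complex multiplication by $\kappa$. Define $\varphi(x)\in\RR^3$ and the skew-symmetric map $J$ by
\begin{align}
\varphi(x)=A^\top f(x)-\sum_jw_j(x)\nu_j,\qquad\ip{Jx}{x'}=s(x)\cdot\varphi(x')-\varphi(x)\cdot s(x'). \label{eq:J}
\end{align}
The form $g=\one\cdot\varphi=\one\cdot f+\delta\sum_jw_j$ satisfies, for some constant $K$,
\begin{align}
|\varphi(x)|+\textstyle\sum_jw_j(x)+\|x\|^2\leq Kg(x)\quad\text{on }X. \label{eq:g}
\end{align}

The origin is the only solution for $F=J$. Indeed, if $x$ is a solution then $\ip{Jx}{x'}\geq0$ for all $x'\in X$. With $x'$ given by (F3) this reads $-\varphi(x)\cdot\sigma+O(|\sigma|^2)\geq0$ for all small $\sigma$. So $\varphi(x)=0$, and $x=0$ by \eqref{eq:g}.

For $p,q\in\RR^3$, write $m=Aq$ and $\tau_j=\nu_j\cdot q$, and define $\theta(p,q)$ by
\begin{align*}
\ip{\theta(p,q)}{x}=p\cdot s(x)-q\cdot\varphi(x)=p\cdot s(x)-m\cdot f(x)+\sum_j\tau_jw_j(x).
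\end{align*}
Then $-Jx=\theta(\varphi(x),s(x))$. A run started at $\theta(p_0,q_0)+\omega$ therefore satisfies $\theta_k=\theta(p_k,q_k)+\omega$, where
\begin{align}
p_k=p_{k-1}+\eta\varphi(x_k),\qquad q_k=q_{k-1}+\eta s(x_k). \label{eq:pq}
\end{align}

\subsection{A billiard}

Let $\mathcal K=\{q:\ \tau_j\leq0\text{ for all }j\}$. Its nonzero points are
$$q=\rho(\one+\delta u),\qquad\rho>0,\quad u\in\CC,\quad|\mathrm{Re}\,u|\leq1,\quad|\mathrm{Im}\,u|\leq1.$$
The wall $\tau_j=0$ corresponds to the side of this square with outer normal $\ii^j$, which we call side $j$. When $m$ has positive entries, we write $T(p,q)=\frac12\,p\cdot(p/m)$. Let $\bar q$ be the point with $\rho=1$ and $u=1/2$.

The next definition describes the scaling limits of \eqref{eq:pq}. Impacts are represented by measures, as in \cite{schatzman}.

\begin{definition}\label{def:billiard}
A \emph{billiard trajectory} is a pair $(p,q)$ defined on an interval $(t_*,\infty)$, where $q$ is locally Lipschitz with values in $\mathcal K\setminus\{0\}$ and $p$ is left continuous with locally bounded variation, such that $T(p,q)$ is a positive constant and
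\begin{align}
\dot q=p/m,\qquad dp=\tfrac12A^\top(p/m)^2\,dt-\sum_j\nu_j\,d\mu_j, \label{eq:billiard}
\end{align}
for some nonnegative locally finite measures $\mu_j$ carried by $\{t:\tau_j(t)=0\}$. It \emph{starts at the apex} if $q(t_*+)=0$. It \emph{starts radially} if $q(t_*+)$ and $\dot q(t_*+)$ are positive multiples of $\bar q$. It is \emph{silent} if $p$ is continuous at each time at which $u$ is not a vertex of the square.
\end{definition}

\begin{proposition}\label{prop:billiard}
The following holds if $\epsilon$ is small enough.
\begin{itemize}
\item[(a)] On a billiard trajectory which starts at the apex or radially, $|u|$ is strictly increasing near any time at which $|u|=1/4$.
\item[(b)] On a silent billiard trajectory which starts at the apex, $|u|\leq1/8$ at all times.
\end{itemize}
\end{proposition}

In this subsection the constants in $O(\cdot)$ are absolute and derivatives are taken from the left. Dividing $p,q,t$ and $\mu_j$ by $2T$, we may assume that $2T=m\cdot\dot q^2=1$. We begin with two lemmas, valid for both kinds of start. The first is a virial argument.

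\begin{lemma}\label{lem:virial}
The function $\ell=\log\rho$ is a locally bi-Lipschitz change of time, increasing to $+\infty$. Denoting by a prime the derivative in $\ell$, we have $u'=O(\epsilon)$.
\end{lemma}

\begin{proof}
Set $V=p\cdot q$ and $U=m\cdot q^2$, so that $U$ is comparable to $\rho^3$. Since $\nu_j\cdot q=0$ on the support of $\mu_j$, \eqref{eq:billiard} gives $dV=(2T+T)\,dt=\frac32dt$. Decompose $\dot q=(V/U)q+\xi$. Then $\xi\cdot(m\circ q)=0$ and $m\cdot\xi^2=W^2/U$, where $W=\sqrt{U-V^2}$. In particular $\xi=O(W/\rho^2)$. Now
\begin{align*}
\frac{dW^2}{dt}=2V+A\dot q\cdot q^2-3V=\xi\cdot A^\top q^2=\xi\cdot\big((A^\top-I)q^2-q\circ(A-I)q\big).
\end{align*}
The maps $A-I$ and $A^\top-I$ are $O(\epsilon)$ and vanish on $\one$. So the last factor is $O(\epsilon\delta\rho^2)$, and $dW^2/dt=O(\epsilon\delta W)$. For both kinds of start, $W(t_*+)=0$ and $V(t_*+)\geq0$. Hence $W=O(\epsilon\delta(t-t_*))=O(\epsilon\delta V)$, and
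$$\dot q=(V/U)\big(q+O(\epsilon\delta\rho)\big).$$
Together with $U\geq V^2\to\infty$, this proves the first claim. It also gives $q'=\rho\dot q/\dot\rho=q+O(\epsilon\delta\rho)$. Since $q'=q+\delta\rho u'$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:drift}
Set $\lambda=\frac13+\ii$. Whenever $u$ is in the open square,
\begin{align}
u''=\tfrac32(\epsilon\lambda u-u')+O(\epsilon^2). \label{eq:free}
\end{align}
There are nonnegative measures $\tilde\mu_j$, equivalent to the $\mu_j$, such that
\begin{align}
u'(\ell)=\epsilon\lambda u(\ell)-\sum_j\ii^jc_j(\ell)+O(\epsilon^2),\qquad c_j(\ell)=\int_{[\ell-\epsilon^{-1/2},\,\ell)}e^{-\frac32(\ell-\ell_1)}d\tilde\mu_j(\ell_1), \label{eq:drift}
\end{align}
provided that the trajectory is defined at time $\ell-\epsilon^{-1/2}$. Moreover $c_j(\ell)=0$ unless $u(\ell)$ is within $O(\epsilon^{1/2})$ of side $j$.
\end{lemma}

\begin{proof}
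With $\zeta=u+u'$, we have $q'=\rho(\one+\delta\zeta)$ and $m=\rho(\one+\delta\kappa u)$. The relation $m\cdot\dot q^2=1$ gives $dt/d\ell=\rho^{3/2}\Gamma$, where
$$\Gamma^2=(\one+\delta\kappa u)\cdot(\one+\delta\zeta)^2=1+O(\delta^2).$$
Therefore
\begin{align*}
p=\frac{\rho^{1/2}}{\Gamma}(\one+\delta\kappa u)\circ(\one+\delta\zeta),\qquad\tfrac12A^\top\dot q^2\,dt=\frac{\rho^{1/2}}{2\Gamma}A^\top(\one+\delta\zeta)^2\,d\ell.
\end{align*}
Write the component of $p$ in $\one^\perp$ as $\delta\rho^{1/2}v$, and set $d\tilde\mu_j=d\mu_j/(\delta\rho^{1/2})$. Then
\begin{align*}
v=\kappa u+\zeta+\delta G(u,u'),\qquad dv=\big(\bar\kappa\zeta-\tfrac12v+O(\delta)\big)d\ell-\sum_j\ii^jd\tilde\mu_j,
\end{align*}
where $G$ is smooth, and $G$ and its first derivatives are $O(1)$. Let $z=v-(1+\kappa)u=u'+\delta G(u,u')$. We obtain
\begin{align*}
dz&=\Big(\big(\bar\kappa-\kappa-\tfrac32\big)u'+\big(\bar\kappa-\tfrac{1+\kappa}2\big)u+O(\delta)\Big)d\ell-\sum_j\ii^jd\tilde\mu_j\\
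&=\tfrac32\big(\epsilon\lambda u-z+O(\epsilon^2)\big)d\ell-\sum_j\ii^jd\tilde\mu_j,
\end{align*}
because $\bar\kappa-\kappa=2\ii\epsilon$, $\bar\kappa-\frac{1+\kappa}2=\frac32\epsilon\lambda$, $u'=O(\epsilon)$ and $\delta=\epsilon^2$. In the open square the trajectory is smooth and $z'=u''+O(\delta(|u'|+|u''|))$, which gives \eqref{eq:free}. For \eqref{eq:drift}, apply the variation of constants formula to $z$ on $[\ell-\epsilon^{-1/2},\ell)$ and use $u(\ell_1)=u(\ell)+O(\epsilon(\ell-\ell_1))$. This estimate also proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:billiard}]
If the trajectory starts at the apex, $\ell$ ranges over $\RR$. If it starts radially, Lemma~\ref{lem:virial} shows that $|u|$ needs a time of order at least $1/\epsilon$ to go from $1/2$ to $1/4$. In both cases \eqref{eq:drift} holds near a time at which $|u|=1/4$, with all $c_j=0$. Then $|u|'=\epsilon|u|/3+O(\epsilon^2)>0$, which is (a).

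We turn to (b). Write $u=a+\ii b$. Formulas \eqref{eq:free} and \eqref{eq:drift} keep their form under multiplication by $\ii$, so it suffices to examine side $0$, where $a=1$ and $\lambda u=(\frac13-b)+\ii(1+\frac b3)$.

\emph{Step 1: at a contact with side $0$, $b\leq\frac13+O(\epsilon)$.} The left derivative $a'$ is nonnegative, $c_0\geq0$ and $c_2=0$, so this is the real part of \eqref{eq:drift}. In particular the vertex $1+\ii$ is never visited, and by symmetry no vertex is. As the trajectory is silent, $p$ is continuous. Thus $u$ is $C^1$ and the $\mu_j$ have no atoms.

\emph{Step 2: at a contact with side $0$, $b\geq\frac13-\epsilon^{1/2}$.} Suppose that this fails at $\ell_0$. When $a=1$ and $b\leq\frac12$ we have $c_1=0$, and \eqref{eq:drift} gives $b'\geq\epsilon/2$. So the maximal interval $[\ell_1,\ell_0]$ on which $a=1$ is bounded, and $b(\ell_1)<\frac13-\epsilon^{1/2}$. Also $a'(\ell_1)=0$, and $u(\ell_1)$ lies on no other side. By continuity and \eqref{eq:free}, $a''>0$ at all times close to $\ell_1$ at which $a<1$. By maximality there are such times $\ell_2<\ell_1$ arbitrarily close to $\ell_1$. Let $\ell_3\leq\ell_1$ be the first contact after $\ell_2$. Then $a$ is convex on $[\ell_2,\ell_3]$, with $a(\ell_3)=1$ and $a'(\ell_3)=0$. This gives $a(\ell_2)\geq1$, a contradiction.

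\emph{Step 3: the walls are too weak to stop the spiral.} At a contact with side $0$ we have $a'=0$. By \eqref{eq:drift} and Step 2, $c_0=\epsilon(\frac13-b)+O(\epsilon^2)=O(\epsilon^{3/2})$ at such a time. Between contacts $c_0$ does not increase. So $c_j=O(\epsilon^{3/2})$ at all times and for all $j$, and $|u|'=\epsilon|u|/3+O(\epsilon^{3/2})$ wherever $u\neq0$. If $|u|$ ever exceeded $1/8$ it would tend to infinity, which is impossible in the square.
\end{proof}

\subsection{From the algorithm to the billiard}

Fix $\epsilon$ as in Proposition~\ref{prop:billiard}; this fixes $J$. Let $h$ be a kernel on $X$, normalized by $h(0)=0$, and let $E>0$. Let $\bar p$ be the positive multiple of $(A\bar q)\circ\bar q$ for which $T(\bar p,\bar q)=E$. A run has \emph{size} $\Lambda$ if
\begin{align*}
\theta_0=\theta(\Lambda\bar p,\Lambda^2\bar q)+\omega,\qquad\|\omega\|\leq1.
\end{align*}
From now on $\Lambda$ is large. The letter $K$ and the notation $O(\cdot)$ stand for constants which depend on $X$, the frame, $\epsilon$, $h$ and $E$, but not on $\Lambda$, $\omega$, $\eta$, $k$ or the method. We abbreviate $s_k=s(x_k)$, and similarly $f_k,w_{j,k},\varphi_k,g_k$. We also set
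\begin{align*}
E_k=E_k(0),\quad r_k=\one\cdot p_k,\quad\rho_k=\one\cdot q_k,\quad\sigma_k=p_k/m_k,\quad t_k=\Lambda^3+\eta k.
\end{align*}
By \eqref{eq:pq}, $r_k-r_{k-1}=\eta g_k\geq0$, and $r_0$ is a fixed positive multiple of $\Lambda$.

\begin{proposition}\label{prop:limit}
Consider one of the following situations.
\begin{itemize}
\item[(a)] A sequence of runs of sizes $\Lambda_n\to\infty$, and numbers $M_n\geq\Lambda_n$.
\item[(b)] A single run of large size $\Lambda_n\equiv\Lambda$ such that $x_k\to0$, and numbers $M_n\to\infty$.
\end{itemize}
For the $n$-th run, set $(p^n,q^n)(t)=(p_k/M_n,\,q_k/M_n^2)$ when $t_k\leq M_n^3t<t_{k+1}$. Along a subsequence, $(\Lambda_n/M_n)^3\to t_*$ and $q^n$ converges locally uniformly on $(t_*,\infty)$ to the position $q$ of a billiard trajectory. This trajectory starts at the apex if $t_*=0$, and radially otherwise. In case (b) it is silent.
\end{proposition}

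The proof relies on three lemmas. The first one identifies the kinetic energy.

\begin{lemma}\label{lem:pointwise}
In a run of large size, the entries of $m_k$ lie in $[\rho_k/2,2\rho_k]$, and
\begin{align}
r_k\leq|p_k|\leq K\rho_k^{1/2},\qquad\tau_{j,k}\leq K,\qquad|s_k|^2+|f_k|\leq K/\rho_k. \label{eq:apriori}
\end{align}
With $\Xi_k=\|x_k\|^\gamma+\rho_k^{-\gamma/2}$, we have
\begin{align}
\rho_k|s_k-\sigma_k|^2+\rho_k\big|f_k-\tfrac12s_k^2\big|+\sum_j|\tau_{j,k}|\,w_{j,k}+|T(p_k,q_k)-E_k|\leq K\Xi_k. \label{eq:kinetic}
\end{align}
Finally $\|x_0\|=O(1/\Lambda)$ and $D(0,\theta_0)=E_0=E+O(\Lambda^{-\gamma})$.
\end{lemma}

\begin{proof}
By (F2) and $\tau_{j,0}\leq0$, we have $h^*(\theta_0)\leq K$. Lemma~\ref{lem:energy}(a) then gives $h^*(\theta_k)\leq K$ for all $k$. Fix $k$, drop it from the notation, and let $\Theta=\theta(p,q)$. The point $x$ maximizes $\ip{\Theta}{\cdot}-\tilde h$ on $X$, where $\tilde h=h-\ip{\omega+e_k}{\cdot}$ satisfies $|\tilde h|\leq K\|\cdot\|^\gamma$. In particular $\ip{\Theta}{\cdot}\leq K$ on $X$, and comparison with the origin gives $\ip{\Theta}{x}\geq-K$.

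Testing the upper bound on the points of (F4) gives $\tau_j\leq K$. Hence $\rho\geq-K$ and $|q-\rho\one|\leq\sqrt2\,\delta\rho+K$. Testing it on the points of (F3), with $\sigma$ parallel to $p$ and $|\sigma|$ a small multiple of $(1+|\rho|)^{-1/2}$, gives $|p|\leq K(1+|\rho|)^{1/2}$. Since $|p|\geq r\geq r_0$, the number $\rho$ is large, and the bounds on $m$ and $p$ follow. Next, by (F2),
$$-K\leq\ip{\Theta}{x}\leq K(\rho|f|)^{1/2}-\rho|f|/K+K,$$
which completes \eqref{eq:apriori}.

The point given by (F3) for $\sigma=p/m$ has norm $O(\rho^{-1/2})$ by (F1). Comparing it with $x$, we get $\ip{\Theta}{x}\geq T(p,q)-K\Xi$. On the other hand,
\begin{align*}
T(p,q)-\ip{\Theta}{x}=\tfrac12m\cdot(s-\sigma)^2+m\cdot\big(f-\tfrac12s^2\big)-\sum_j\tau_jw_j.
\end{align*}
Expand the right-hand side in coordinates. By (F2) and \eqref{eq:apriori}, each of its ten terms is at least $-K\Xi$. Their sum is at most $K\Xi$, so each is $O(\Xi)$. As $E_k=\ip{\Theta}{x}+O(\|x\|^\gamma)$, this proves \eqref{eq:kinetic}.

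For $k=0$ we have $\tau_j\leq-\delta\Lambda^2/2$. So $w$ and $f$ are $O(\Lambda^{-2})$, and the last claims follow from (F1) and \eqref{eq:kinetic}.
\end{proof}

The second lemma is the step where the methods, despite being dissipative, fail to remove the energy.

\begin{lemma}\label{lem:conservation}
In a run of large size $\Lambda$, $|E_k-E|\leq K\Lambda^{-\gamma/16}$ for all $k$.
\end{lemma}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:energy}(a) and~\ref{lem:pointwise}. For the lower bound we use Lemma~\ref{lem:energy}(c), grouping the indices according to the dyadic range of $r_k/r_0$. By \eqref{eq:J}, it is enough to show that
\begin{align}
|S(\varphi)|\leq KR^{-\gamma/16},\qquad\text{where}\quad S(\phi)=\eta\sum_{k=k_1}^{k_2}(s_k\cdot\phi_{k-1}-\phi_k\cdot s_{k-1}), \label{eq:area}
\end{align}
whenever $R\geq r_0$, $k_1\geq1$ and $R\leq r_{k_1}\leq r_{k_2}<2R$. On the range $k_1-1\leq k\leq k_2$ we have $\rho_k\geq R^2/K$, $|s_k|\leq K/R$ and $\eta\sum g_k\leq KR$. For a bounded sequence $\phi$, summation by parts gives two expressions,
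\begin{align}
S(\phi)&=\eta\sum_{k_1\leq k<k_2}\phi_k\cdot(s_{k+1}-s_{k-1})+O(1/R), \label{eq:parts1}\\
S(\phi)&=\eta\sum_{k_1\leq k<k_2}s_k\cdot(\phi_{k-1}-\phi_{k+1})+O(1/R). \label{eq:parts2}
\end{align}
Write $\varphi_k=\varphi_k^\flat+\varphi_k^\sharp$, where $\varphi_k^\flat$ is the projection of $\varphi_k$ on the ball of radius $R^{-1/2}$ centered at $0$.

By \eqref{eq:g}, $\varphi_k^\sharp\neq0$ for at most $KR^{3/2}/\eta$ indices. Also $|\varphi^\sharp_{k+1}-\varphi^\sharp_{k-1}|\leq K(d_k+d_{k+1})$, and $\sum d_k^2\leq K$. The Cauchy--Schwarz inequality in \eqref{eq:parts2} gives $|S(\varphi^\sharp)|\leq KR^{-1/4}$.

For $\varphi^\flat$ we use \eqref{eq:parts1}. At most $KR^{5/4}/\eta$ indices satisfy $\max(g_{k-1},g_{k+1})>R^{-1/4}$. Each contributes $O(\eta R^{-3/2})$, for a total of $O(R^{-1/4})$. For the other indices, $\Xi_{k\pm1}\leq KR^{-\gamma/8}$ by \eqref{eq:g}. Since $p_k$ and $q_k$ have bounded increments, $|\sigma_{k+1}-\sigma_{k-1}|\leq K/R^2$. Then \eqref{eq:kinetic} gives $|s_{k+1}-s_{k-1}|\leq KR^{-1-\gamma/16}$. As $\eta\sum|\varphi_k^\flat|\leq KR$, these indices contribute $O(R^{-\gamma/16})$. This proves \eqref{eq:area}.
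\end{proof}

\begin{lemma}\label{lem:growth}
In a run of large size,
\begin{align*}
t_k^{2/3}/K\leq\rho_k\leq Kt_k^{2/3},\qquad\eta\sum_{i=1}^kg_i\leq Kt_k^{1/3}.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:pq} and \eqref{eq:apriori}, $\rho_k^{3/2}-\rho_{k-1}^{3/2}\leq\frac32\rho_k^{1/2}\eta|s_k|\leq K\eta$. This gives the upper bound on $\rho_k$, and then $\eta\sum_{i=1}^kg_i\leq r_k\leq Kt_k^{1/3}$. By \eqref{eq:kinetic}, $m_k\cdot f_k=E_k+O(\Xi_k^{1/2})$, and $E_k\geq E/2$ by Lemma~\ref{lem:conservation}. So $g_k\geq1/(K\rho_k)$ when $\|x_k\|$ is below a small constant. Otherwise the same bound follows from \eqref{eq:g}. Hence $r_k-r_{k-1}\geq\eta t_k^{-2/3}/K$. Summing, $r_k\geq t_k^{1/3}/K$, and $\rho_k\geq r_k^2/K$ concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $\mu_j^n$ be the measure with mass $\eta w_{j,k}/M_n$ at the time $t_k/M_n^3$, for $k\geq1$. Consider rescaled times in a compact subset of $(0,\infty)$. By \eqref{eq:g} and Lemmas~\ref{lem:pointwise} and~\ref{lem:growth}, the following holds there uniformly in $n$. The functions $q^n$ are bounded, bounded away from $0$, and Lipschitz up to a vanishing error. The functions $p^n$ are bounded, with bounded variation. The measures $\mu_j^n$ have bounded mass. By the theorems of Arzel\`a--Ascoli and Helly, along a subsequence $q^n\to q$ locally uniformly, $p^n\to p$ outside a countable set with $p$ left continuous, and $\mu_j^n\to\mu_j$ weakly. Since $\tau_{j,k}\leq K$, the limit $q$ takes values in $\mathcal K$.

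By \eqref{eq:g} and Lemma~\ref{lem:growth}, the integral of $\|x_k\|^2$ in rescaled time is locally $O(M_n^{-2})$. So $\Xi_k$ is bounded and tends to $0$ locally in measure. By \eqref{eq:kinetic}, $M_ns_k\to p/m$ and $M_n^2f_k\to\frac12(p/m)^2$ locally in $L^1$. Passing to the limit in \eqref{eq:pq} gives \eqref{eq:billiard}. On a compact interval where $\nu_j\cdot q<0$, \eqref{eq:kinetic} bounds $M_n^2w_{j,k}$ by a constant times $\Xi_k$. Hence $\mu_j$ is carried by $\{\tau_j=0\}$.

The energies $E_k$ converge locally uniformly in rescaled time to a constant $E_\infty>0$. In case (a), $E_\infty=E$ by Lemma~\ref{lem:conservation}. In case (b), $E_\infty=\lim_kE_k\geq E/2$. By \eqref{eq:kinetic}, $T(p,q)=E_\infty$ almost everywhere, hence everywhere by left continuity. So $(p,q)$ is a billiard trajectory.

If $t_*=0$, it starts at the apex by Lemma~\ref{lem:growth}. If $t_*>0$, the above estimates hold up to the initial time. As $\bar q$ is interior to $\mathcal K$, the mass of $\mu_j^n$ near that time tends to zero. Therefore $(p,q)(t_*+)=(t_*^{1/3}\bar p,\,t_*^{2/3}\bar q)$, which is a radial start.

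In case (b) we have $\Xi_k\to0$, so $T(p^n,q^n)\to E_\infty$ \emph{locally uniformly}. Suppose that $p$ jumps at a time $t$ at which $u$ is not a vertex. Then exactly one wall $j$ is active, and $p(t+)=p(t)-\alpha\nu_j$ with $\alpha=\mu_j(\{t\})>0$. Choose intervals shrinking slowly to $t$, such that $p^n$ tends to $p(t)$ at their left ends and their $\mu_j^n$-mass tends to $\alpha$. On these intervals the variation of $p^n$ due to the other terms tends to zero. The atoms of $\mu_j^n$ tend to zero too, so there are times $t^n\to t$ with $p^n(t^n)\to p(t)-\frac\alpha2\nu_j$. Thus $T(\cdot,q(t))$ equals $E_\infty$ at $p(t)$, at $p(t+)$ and at their midpoint. This contradicts its strict convexity, so the trajectory is silent.
\end{proof}

\subsection{Failure of convergence}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Take the frame of Lemma~\ref{lem:frames} and the map $J$ of \eqref{eq:J}. We have seen that $y=0$ is the only solution. Let $\mathcal B$ be the set of starting points of the runs of size $\Lambda$. For large $\Lambda$, $D(0,\cdot)\leq2E$ on $\mathcal B$ by Lemma~\ref{lem:pointwise}. By \eqref{eq:g} and Lemma~\ref{lem:growth}, each of these runs accumulates at $0$. It remains to show that, for large $\Lambda$, none of them converges to $0$.

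Suppose on the contrary that there are runs of sizes $\Lambda_n\to\infty$, each converging to $0$. Write $q_k=\rho_k(\one+\delta u_k)$ with $u_k\in\one^\perp$, so that $u_0=1/2$. For each large $n$, apply Proposition~\ref{prop:limit}(b) and Proposition~\ref{prop:billiard}(b) to the $n$-th run. They show that there is a first index $k_n$ with $|u_{k_n}|\leq1/4$.

Now apply Proposition~\ref{prop:limit}(a) with $M_n^3=t_{k_n}$. We have $t_*<1$. Indeed, $|q_k-q_{k-1}|\leq K\eta t_k^{-1/3}$, so $t_*=1$ would give $u_{k_n}\to1/2$. The limit trajectory satisfies $|u|\geq1/4$ on $(t_*,1]$ and $|u(1)|=1/4$. This contradicts Proposition~\ref{prop:billiard}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
Take $X=\mathcal S_8$ and the payoff $\ip{J(b-y)}{a-y}$, minimized in $a$ and maximized in $b$. On matrices of unit trace it coincides with a real bilinear form, so it equals $\mathrm{tr}(P(a\otimes b))$ for some Hermitian $P$. The game is symmetric and its optimal strategies are the solutions of \eqref{eq:VI}, so $(y,y)$ is its only equilibrium. Its operator is $(a,b)\mapsto(F(b),F(a))$. Two players starting from the same state therefore both follow the run \eqref{eq:algo}. Apply Theorem~\ref{th:counter} to the von Neumann entropy, whose mirror map $\theta\mapsto e^\theta/\mathrm{tr}\,e^\theta$ is open onto the full rank states. The duality gap is continuous and vanishes only at $(y,y)$, so it does not tend to zero.
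\end{proof}

\section{Polytopes}\label{sec:polytopes}

\begin{proposition}\label{prop:polytope}
Let $X$ be a polytope and $h$ a kernel on $X$. Then \eqref{eq:B} holds and, for every Lipschitz monotone $F$, every run converges to a solution.
\end{proposition}

For convex-concave games on simplices, with the entropy and the optimistic method, this is the theorem of \cite{orabona}. We keep its main idea, which is that coordinates with the wrong sign at an accumulation point have a negligible cumulative effect. H\"older continuity replaces the properties of the entropy.

\begin{proof}
Let $x=\nabla h^*(\theta)$ be close to $y$. Then $2x-y\in X$, as observed in \cite{pauwels}. Since $\theta\in\partial h(x)$,
$$D(y,\theta)=h(y)-h(x)+\ip{\theta}{x-y}\leq h(y)-2h(x)+h(2x-y),$$
and \eqref{eq:B} follows from the continuity of $h$.

Consider a run, and write $x_k=\sum_v\alpha_{v,k}v$ as a convex combination of the vertices of $X$. Let $v^*$ maximize $\ip{\theta_k+e_k}{\cdot}$ on $X$. The point $x_k+\alpha_{v,k}(v^*-v)$ lies in $X$, so the optimality of $x_k$ gives $\alpha_{v,k}\ip{\theta_k+e_k}{v^*-v}\leq K\alpha_{v,k}^\gamma$. As $D(v,\theta_k)\leq\ip{\theta_k+e_k}{v^*-v}+K$, we get
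\begin{align}
\alpha_{v,k}^{1-\gamma}\,D(v,\theta_k)\leq K. \label{eq:weights}
\end{align}

Let $z$ be an accumulation point, and call a vertex $v$ bad if $\ip{F(z)}{v-z}<0$. There is $c>0$ such that, for all small $\rho>0$,
\begin{align}
\ip{F(x)}{x-v}\geq c\quad\text{for $v$ bad and }\|x-z\|\leq2\rho. \label{eq:bad}
\end{align}
Suppose that $x_k\not\to z$, and take $\rho$ so small that $\|x_k-z\|>\rho$ infinitely often. Let $k\to\infty$ along a subsequence with $x_k\to z$, and let $l=l(k)$ be the first index after $k$ with $\|x_l-z\|>\rho$. Since $d_i\to0$, we have $\|x_i-z\|\leq2\rho$ for $k\leq i\leq l+n$, with $n=n(k)\to\infty$. For $v$ bad and $k<i\leq l$, Lemma~\ref{lem:energy}(b) and \eqref{eq:bad} give $D(v,\theta_i)\geq c\eta(l+n-i)-\beta_i$. By \eqref{eq:weights},
$$\sum_{k<i\leq l}\alpha_{v,i}\leq K\sum_{j\geq n}j^{-1/(1-\gamma)}\to0.$$
By monotonicity, $\ip{F(x_i)}{x_i-z}\geq\ip{F(z)}{x_i-z}\geq-K\sum_{v\text{ bad}}\alpha_{v,i}$. Lemma~\ref{lem:energy}(b) now gives $D(z,\theta_l)\leq D(z,\theta_k)+o(1)$, which tends to $0$ by \eqref{eq:B}. Since $e_l\to0$, this forces $x_l\to z$, a contradiction.

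Hence $x_k\to z$. If a bad vertex $v$ existed, \eqref{eq:bad} and Lemma~\ref{lem:energy}(b) would give $D(v,\theta_k)\to-\infty$. So $z$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:polytope}, (i) implies (ii) and (iii), and (iii) clearly implies (iv). If $C$ is not a polytope, it is curved by Lemma~\ref{lem:frames}, and (iv) fails by Theorem~\ref{th:counter}. In that case, by Lemma~\ref{lem:pointwise}, the starting points of size $\Lambda\to\infty$ satisfy $x_0\to y$ and $D(y,\theta_0)\to E>0$. So \eqref{eq:B} fails on $C^7$, hence on $C$.
\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{The role of products}

Theorem~\ref{th:main} becomes false if only $N=1$ is allowed. Let $C$ be a strictly convex body, $h$ a Legendre kernel and $y$ a solution. If a run has an interior accumulation point $z$, then $\theta_k$ and $\theta_{k+1}$ tend to $\nabla h(z)$ along a subsequence. So $F(z)=0$, and Lemma~\ref{lem:energy}(b) gives $x_k\to z$. If $z$ is an accumulation point on the boundary, then along a subsequence $\|\theta_k\|\to\infty$ and $\theta_k/\|\theta_k\|$ tends to an outer normal $a$ at $z$. Boundedness of $D(y,\theta_k)$ gives $\ip{a}{z-y}\leq0$, so $z=y$. Thus all runs converge on a disc, although they do not on a product of seven discs. We have not tried to minimize the number of factors.

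\subsection{Other domains}

Semialgebraicity serves only to show that a set which is not a polytope is curved. Theorem~\ref{th:main} therefore holds, with the same proof, for sets definable in any o-minimal expansion of the real field \cite{dries}. The walls need no curvature: $C^3\times[0,1]^4$ also has a frame when $C$ is curved. We do not know whether the theorem holds for every convex body, for instance for a polygon with infinitely many vertices.

\subsection{Kernels and starting points}

Section~\ref{sec:curved} uses the H\"older condition only at the point $y$; elsewhere continuity of $h$ is enough. Kernels which are merely continuous at $y$, and barriers, are not covered.

Theorem~\ref{th:counter} provides open sets of bad starting points, and makes no claim about a prescribed one such as the minimizer of $h$. The axis $u=0$ of the cone carries a silent billiard trajectory, and our argument does not rule out convergence of the runs which are asymptotic to it.

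\begin{thebibliography}{99}
\small
\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness. \emph{SIAM J. Optim.}, 34, 2024.

\bibitem{bailey} J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. \emph{AAMAS}, 2019.

\bibitem{bolte} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195, 2022.

\bibitem{bregman} L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. \emph{USSR Comput. Math. Math. Phys.}, 7, 1967.

\bibitem{burachik} R. S. Burachik and A. N. Iusem. A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. \emph{SIAM J. Optim.}, 8, 1998.

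\bibitem{cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. \emph{NeurIPS}, 2024.

\bibitem{daskalakis} C. Daskalakis and I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. \emph{ITCS}, 2019.

\bibitem{dries} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.

\bibitem{eckstein} J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. \emph{Math. Oper. Res.}, 18, 1993.

\bibitem{hofbauer} J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? \emph{J. Math. Biol.}, 34, 1996.

\bibitem{hsieh} Y.-G. Hsieh, K. Antonakopoulos and P. Mertikopoulos. Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. \emph{COLT}, 2021.

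\bibitem{liwei} W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

\bibitem{nemirovski} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.

\bibitem{orabona} F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.

\bibitem{pauwels} E. Pauwels. On the nature of Bregman functions. arXiv:2302.02689, 2023.

\bibitem{popov} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28, 1980.

\bibitem{rakhlin} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.

\bibitem{schatzman} M. Schatzman. A class of nonlinear differential equations of second order in time. \emph{Nonlinear Anal.}, 2, 1978.

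\bibitem{solodov} M. V. Solodov and B. F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. \emph{Math. Oper. Res.}, 25, 2000.

\bibitem{su1} Y. Su, E.-V. Vlatakis-Gkaragkounis and P. Xiong. Breaking $1/\varepsilon$ barrier in quantum zero-sum games: generalizing metric subregularity for spectraplexes. arXiv:2509.21570, 2025.

\bibitem{su2} Y. Su, E.-V. Vlatakis-Gkaragkounis and P. Xiong. Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games. arXiv:2609.38835, 2026.

\bibitem{vasconcelos} F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras and M. I. Jordan. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. arXiv:2311.10859, 2023.
\end{thebibliography}

\end{document}
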